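\documentclass{article}
\usepackage{amsmath,amssymb,stmaryrd,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\newcommand{\pair}[1]{\langle #1 \rangle}
\newcommand{\of}{\!:\!}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Bool}{\mathbf{Bool}}
\newcommand{\Bij}{\mathbf{Bij}}
\newcommand{\Type}{\mathbf{Type}}
\newcommand{\True}{\mathbf{True}}
\newcommand{\False}{\mathbf{False}}
\newcommand{\case}[1]{\medskip\noindent\emph{#1.}}

\title{A Short Proof of Isomorphism Congruence\\ for Set-Theoretic Type Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McAllester's isomorphism congruence theorem says that a well-formed expression of set-theoretic dependent type theory takes isomorphic inputs to isomorphic outputs. We derive it from one lemma: evaluation commutes with replacing atoms by values, provided the replacement merges no two members of a set. An isomorphism can then be handled as an ordinary member of its type, and no typing judgment has to be moved to a second model. The setting is the original one, with a Grothendieck universe, semantic typing and quantification over proper classes. The expressions are those of the base language, which contain no isomorphism formulas, and two of the original definitions are read in their intended rather than their literal sense.
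\end{abstract}

\section{Introduction}

A mathematician who has shown two groups to be isomorphic will replace one by the other without comment. Set theory does not license this in general, since a set-theoretic statement can ask what the group elements are. Can grammar alone exclude such statements? McAllester \cite{MathZero} gives a dependent type theory, with naive set-theoretic meanings, in which it does. He defines an isomorphism relation $=_\sigma$ at each type $\sigma$, and his main theorem is the soundness of the rule
\[
\frac{\Gamma;x\of\sigma\models e[x]\of\tau \qquad \Gamma\models u=_\sigma v}
     {\Gamma\models e[u]=_\tau e[v]}
\qquad\mbox{($x$ not free in $\tau$).}
\]
Here $\Gamma$, $\sigma$, $\tau$, $e$, $u$ and $v$ belong to the base language, which has no constructs for isomorphism. We give a simpler proof of this theorem.

Results of this kind have a long history. Lindenbaum and Tarski \cite{LT} proved that notions definable in simple type theory are invariant under permutations of the individuals. For typed calculi there are Reynolds' abstraction theorem \cite{Reynolds}, the groupoid model \cite{HS} and univalent parametricity \cite{TTS}, which proceed by interpreting typing rules. The difficulty in McAllester's theory is that typing is semantic. A judgment $\Gamma\models u\of\sigma$ holds whenever the value of $u$ always lies in the value of $\sigma$, for whatever reason.

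In \cite{MathZero} an isomorphism is a ``bijective value'' containing new objects called iso-pairs. Such values lie outside the base model, so the typing hypothesis says nothing about them. The proof therefore develops an extended language through four inductions on well-formedness: conservative extension, bijectivity, commutation and the pack lemma, whose proof is omitted. A functor lemma then carries typing across. An earlier treatment uses a theory of morphoids \cite{Morphoid}, and \cite{Revisited} announces the iso-pair approach without proofs. A later paper \cite{Bourbaki} treats the rule for a richer language and a different definition of isomorphism. It converts each class to a signature-axiom form and defines transport by cases on the signature. That method produces explicit transport terms, which ours does not.

Our proof lets ordinary atoms do the work of iso-pairs. We equip the atoms with an \emph{arbitrary} pair of projections $l$ and $r$, and prove by one induction that evaluation commutes with them. The induction takes place in the base model, where every typing judgment is available as it stands. Quantifiers over proper classes are handled by changing the projections on unused atoms. Iso-pairs enter the proof only at the end, when they are renamed as atoms.

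Bijective values, the commutation statement and the coding of iso-pairs by atoms are McAllester's. Handling quantifiers by a pair of surjections is familiar from Makkai's logic with dependent sorts \cite{Makkai}, and the use of fresh atoms is familiar from nominal techniques \cite{GP}. Our contribution is to vary the projections, which makes a single induction suffice. We assume no result from these works.

Section~\ref{sec:theory} recalls the type theory. Section~\ref{sec:iso} defines isomorphism and proves the theorem. Footnotes record the two places where we follow the evident intent of \cite{MathZero} rather than its literal wording.

\section{Set-Theoretic Type Theory}
\label{sec:theory}

This section gives the values, the constructs and the well-formedness conditions of \cite{MathZero}. We separate evaluation from well-formedness, since the value of an expression does not depend on why it is well-formed.

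\subsection{The Values}

Fix a Grothendieck universe $V$ of inaccessible cardinality $\kappa$, and call a collection \emph{small} if it has fewer than $\kappa$ members. The \emph{values} over a collection of \emph{points} are generated by five formers, kept apart by tags: points, the two truth values, pairs of values, small sets of values, and functions from a small set of values to values. Points are regarded as having no constituents. Because $\kappa$ is regular, the points occurring in a value form a small set.

An \emph{atom} is an element of $V$ tagged as an atom, and the \emph{basic values} are the values over the atoms. There are $\kappa$ atoms and $\kappa$ basic values. A \emph{class} is a collection of values that is not itself treated as a value.

\subsection{The Constructs}

The expressions are variables, $\Set$, $\Bool$, $\pair{u,v}$, $\pi_i(u)$, $f(u)$, $u=v$, Boolean combinations, and the five binding constructs below. An expression is \emph{set-level} if it mentions $\Set$ only within formulas.

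Let $\gamma$ assign values to variables and let $U$ be a class of sets. We define $\val{e}_U\gamma$ by recursion on $e$. A variable $x$ denotes $\gamma(x)$, the constant $\Set$ denotes $U$, and $\Bool$ denotes $\{\True,\False\}$. Pairing, projection, application, equality and the connectives have their usual meanings. With $A=\val{\sigma}_U\gamma$ and $B_a=\val{t}_U\gamma[x:=a]$, the binding constructs have the following values.\footnote{For $\forall$ this is the meaning given in Section~2.1 of \cite{MathZero}. Clause (V17) there, as printed, also quantifies over $\gamma$, so that a quantified formula could not depend on its free variables.}
\[
\begin{array}{ll}
\sum_{x:\sigma}t & \{\pair{a,b} : a\in A,\ b\in B_a\}\\[2pt]
S_{x:\sigma}\,t & \{a\in A : B_a=\True\}\\[2pt]
\prod_{x:\sigma}t & \mbox{the set of functions $f$ on $A$ with $f(a)\in B_a$ for all $a\in A$}\\[2pt]
\lambda x\of\sigma\;t & \mbox{the function $a\mapsto B_a$ on $A$}\\[2pt]
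\forall x\of\sigma\;t & \mbox{$\True$ if $B_a=\True$ for all $a\in A$, and otherwise $\False$}
\end{array}
\]
The first two are sets if the expression is set-level and classes otherwise. The result is undefined if an operand is undefined or of the wrong kind, or if a function is applied outside its domain. We drop the subscript when $U$ is the class of all basic sets. Thus $\val{e}\gamma$ is the standard value of $e$.

\subsection{Well-Formedness}
\label{sec:wf}

A context $\Gamma$ is a list of declarations $x\of\sigma$ and assumptions $\Phi$. Its \emph{interpretations} are the assignments of basic values to the declared variables that satisfy every entry. They form the collection $\val{\Gamma}$.

We write $\Gamma\models\sigma::\Type$ if $\sigma$ is well-formed under $\Gamma$ and $\val{\sigma}\gamma$ is a set or class for all $\gamma\in\val{\Gamma}$. We write $\Gamma\models u\of\sigma$ if, in addition, $u$ is set-level and well-formed under $\Gamma$, and $\val{u}\gamma\in\val{\sigma}\gamma$ for all $\gamma\in\val{\Gamma}$. For a formula, $\Gamma\models\Phi$ means truth at every $\gamma\in\val{\Gamma}$.

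Well-formedness is generated inductively. The empty context is well-formed. So is $\Gamma;x\of\sigma$ if $\Gamma\models\sigma::\Type$ and $x$ is new, and so is $\Gamma;\Phi$ if $\Gamma\models\Phi\of\Bool$. Under a well-formed $\Gamma$, the two constants and the declared variables are well-formed. If $\val{\Gamma}$ is empty then, vacuously, so is every expression. The remaining rules are these.
\[
\begin{array}{ll}
\mbox{Expression} & \mbox{Premises}\\ \hline
\sum_{x:\sigma}\tau & \Gamma\models\sigma::\Type,\quad \Gamma;x\of\sigma\models\tau::\Type\\
S_{x:\sigma}\,\Phi,\ \ \forall x\of\sigma\;\Phi & \Gamma\models\sigma::\Type,\quad \Gamma;x\of\sigma\models\Phi\of\Bool\\
\prod_{x:\sigma}\tau & \Gamma\models\sigma\of\Set,\quad \Gamma;x\of\sigma\models\tau\of\Set\\
\lambda x\of\sigma\;t & \Gamma\models\sigma\of\Set,\quad \Gamma;x\of\sigma\models t\of\tau\\
f(u) & \Gamma\models f\of\prod_{x:\sigma}\tau,\quad \Gamma\models u\of\sigma\\
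\pair{u,v} & \mbox{$u$ and $v$ set-level and well-formed under $\Gamma$}\\
\pi_i(u) & \Gamma\models u\of\sum_{x:\sigma}\tau\\
u=v & \Gamma\models\sigma\of\Set,\quad \Gamma\models u\of\sigma,\quad \Gamma\models v\of\sigma\\
\neg\Phi,\ \ \Phi\vee\Psi,\ \ldots & \Gamma\models\Phi\of\Bool,\quad \Gamma\models\Psi\of\Bool
\end{array}
\]
A derivation of well-formedness is thus a finite tree with semantic side conditions. Its height plays the role of the recursion index of \cite{MathZero}. The premises ensure that a well-formed expression can be evaluated at every interpretation of its context.

Like \cite{MathZero}, we use the routine property of syntactic substitution. If $\Gamma;x\of\sigma\models e[x]\of\tau$ with $x$ not free in $\tau$, and $\Gamma\models u\of\sigma$, then
\begin{equation}
\label{eq:subst}
\Gamma\models e[u]\of\tau
\qquad\mbox{and}\qquad
\val{e[u]}\gamma=\val{e[x]}\gamma[x:=\val{u}\gamma]\ \ \mbox{for $\gamma\in\val{\Gamma}$.}
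\end{equation}
The equation holds by structural induction. For the judgment, put $u$ for $x$ throughout the derivation, renaming bound variables as needed. The side conditions survive because an interpretation of $\Gamma;\Delta[u]$ extends to one of $\Gamma;x\of\sigma;\Delta[x]$ on giving $x$ the value of $u$. Each use of the variable $x$ is replaced by the derivation for $u$, which remains valid with the extra entries $\Delta[u]$ in its contexts.

\section{Isomorphism and Its Congruence Rule}
\label{sec:iso}

Section~\ref{sec:bij} defines bijective values for any pair of projections and obtains McAllester's isomorphism from one particular pair. Section~\ref{sec:proj} contains the induction. Section~\ref{sec:cong} renames iso-pairs as atoms and deduces the theorem.

\subsection{Bijective Values}
\label{sec:bij}

\begin{definition}[Projection Pair]
A \emph{projection pair} on a collection of points is a pair $(l,r)$ of maps from points to basic values such that, for every basic value $b$, some point $p$ has $l(p)=r(p)=b$.
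\end{definition}

\begin{definition}[Bijective Value]
Given a projection pair, we define the \emph{bijective} values, and extend $l$ to them, by the following recursion. The map $r$ is extended in the same way.
\begin{itemize}
\item Points and truth values are bijective, and $l$ fixes the truth values.
\item A pair is bijective if its components are, and $l(\pair{a,b})=\pair{l(a),l(b)}$.
\item A set $s$ is bijective if its members are bijective and both $l$ and $r$ are injective on $s$.\footnote{In \cite{MathZero} the condition is that the pairs $\pair{L(a),R(a)}$ for $a\in s$ form a bijection. The proofs there use this to mean injectivity on $s$, and without injectivity the projection of a function need not be a function.} Then $l(s)=\{l(a):a\in s\}$.
\item A function $f$ is bijective if its domain is a bijective set and its outputs are bijective. Then $l(f)$ is the function $l(a)\mapsto l(f(a))$.
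\end{itemize}
We write $\Bij(l,r)$ for the class of bijective sets. An assignment $\gamma$ is bijective if its values are, and $l(\gamma)$ is then defined variable by variable.
\end{definition}

Whether a value is bijective, and what its projections are, depend only on the action of $l$ and $r$ on the points occurring in it. A projection that fixes all of these points fixes the value and automatically meets its injectivity conditions.

An \emph{iso-pair} is a pair of basic values with a new tag. The \emph{extended values} are the values whose points are atoms and iso-pairs. Let $L$ and $R$ fix each atom and send an iso-pair to its first and second component respectively. The iso-pair of $b$ with itself shows that $(L,R)$ is a projection pair.

\begin{definition}[Isomorphism \cite{MathZero}]
\label{def:iso}
Suppose $\Gamma\models u\of\tau$ and $\Gamma\models v\of\tau$. The formula $u=_\tau v$ is true at $\gamma\in\val{\Gamma}$ if some $w\in\val{\tau}_{\Bij(L,R)}\gamma$ has $L(w)=\val{u}\gamma$ and $R(w)=\val{v}\gamma$.
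\end{definition}

In the notation of \cite{MathZero}, $\val{\tau}_{\Bij(L,R)}\gamma$ is the value of the expression $\tau^*$ obtained by writing $\Bij$ for every occurrence of $\Set$ in $\tau$. We will see that it is defined and that its members are bijective. For example, an isomorphism of groups is witnessed by a group whose elements are the iso-pairs in its graph.

\subsection{The Projection Lemma}
\label{sec:proj}

All values in this subsection are basic.

\begin{lemma}[Projection Lemma]
\label{lem:proj}
Let $(l,r)$ be a projection pair on the atoms, and write $\val{\cdot}^*$ for $\val{\cdot}_{\Bij(l,r)}$. Let $e$ be well-formed under $\Gamma$ and let $\gamma\in\val{\Gamma}$ be bijective. Then $\val{e}^*\gamma$ and $\val{e}l(\gamma)$ are defined, and the following hold.
\begin{itemize}
\item[(a)] If $e$ is set-level, then $\val{e}\gamma$ is bijective, $\val{e}^*\gamma=\val{e}\gamma$, and $l(\val{e}\gamma)=\val{e}l(\gamma)$.
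\item[(b)] If $\val{e}\gamma$ is a set or class, then $\val{e}^*\gamma$ consists of its bijective members, and $l$ maps $\val{e}^*\gamma$ onto $\val{e}l(\gamma)$.
\end{itemize}
The same holds with $r$ in place of $l$.
\end{lemma}

\begin{proof}
We use induction on the derivation, for all projection pairs and all $\gamma$ at once. The arguments for $l$ and $r$ are symmetric. Part (a) implies part (b) for set-level $e$, so (b) needs a separate proof only for $\Set$, $\sum$ and $S$. Apart from these three and $\forall$, the equation $\val{e}^*\gamma=\val{e}\gamma$ is immediate, since by induction both sides apply the same operation to the same operands.

\case{Variables, $\Bool$, connectives, pairs, projections and applications}
These follow from the definition of bijective values and of $l$. For $f(u)$, note that the premises put $\val{u}\gamma$ in the domain of $\val{f}\gamma$.

\case{The constant $\Set$}
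Only surjectivity needs proof. Given a basic set $s$, choose for each $b\in s$ an atom $p_b$ with $l(p_b)=r(p_b)=b$. The set $\{p_b:b\in s\}$ is bijective and $l$ sends it to $s$.

\case{Equality}
The premises for $u=v$ put $\val{u}\gamma$ and $\val{v}\gamma$ in a set $\val{\sigma}\gamma$, which is bijective by induction. Hence they are equal exactly when their images under $l$ are equal. By induction these images are $\val{u}l(\gamma)$ and $\val{v}l(\gamma)$.

\medskip
In the remaining cases $e$ binds $x\of\sigma$ in a body $t$. Put
\[
A=\val{\sigma}\gamma,\qquad A^*=\val{\sigma}^*\gamma,\qquad A^l=\val{\sigma}l(\gamma).
\]
By induction $A^*$ consists of the bijective members of $A$, and $l$ maps it onto $A^l$. For $a\in A^*$ the assignment $\gamma[x:=a]$ is therefore a bijective interpretation of $\Gamma;x\of\sigma$, and the induction hypothesis relates
\[
B_a=\val{t}\gamma[x:=a],\qquad B_a^*=\val{t}^*\gamma[x:=a],\qquad B_a^l=\val{t}l(\gamma)[x:=l(a)].
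\]
Since $l$ maps $A^*$ onto $A^l$, the $B_a^l$ are all the values of $t$ needed to evaluate $e$ at $l(\gamma)$.

\case{Pair types}
The bijective members of $\val{e}\gamma$ are the pairs $\pair{a,b}$ with $a\in A^*$ and $b\in B_a^*$, and these make up $\val{e}^*\gamma$. Their images lie in $\val{e}l(\gamma)$. Any member of $\val{e}l(\gamma)$ is such an image: lift its first component to some $a\in A^*$ and then its second to $B_a^*$. This proves (b). If $e$ is set-level, then $A$ and all $B_a$ are bijective sets. So every $\pair{a,b}\in\val{e}\gamma$ is bijective, and either of its projections determines first $a$ and then $b$. Thus $\val{e}\gamma$ is a bijective set, and (a) follows from (b).

\case{Subtypes}
As $l$ fixes truth values, $B_a=B_a^*=B_a^l$ for $a\in A^*$. So (b) for $e$ follows from (b) for $\sigma$. If $e$ is set-level we also get (a), because a subset of the bijective set $A$ is bijective.

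\case{Lambda expressions}
The set $A$ and the values $B_a$ are bijective. Hence $a\mapsto B_a$ is a bijective value, and its image is the function $l(a)\mapsto l(B_a)=B_a^l$.

\case{Function types}
The sets $A$ and $B_a$ are bijective, so every $f\in\val{e}\gamma$ is a bijective value. Moreover $l$ restricts to bijections $A\to A^l$ and $B_a\to B_a^l$. The map $f\mapsto l(f)$ is transport along these bijections, so it is a bijection from $\val{e}\gamma$ onto $\val{e}l(\gamma)$. The same holds for $r$, which gives (a).

\case{Quantifiers}
Again $B_a^*=B_a^l$ for $a\in A^*$. Since $l$ maps $A^*$ onto $A^l$, and likewise for $r$, we obtain
\begin{equation}
\label{eq:forall}
\val{e}l(\gamma)=\val{e}^*\gamma=\val{e}r(\gamma).
\end{equation}
It remains to show that this truth value is $\val{e}\gamma$. We have proved (\ref{eq:forall}) for every projection pair that makes $\gamma$ bijective, so we may choose another one. On the atoms occurring in $\gamma$, let $l'=l$ and let $r'$ be the identity. There are $\kappa$ other atoms. On these let $l'$ and $r'$ be one and the same surjection onto the basic values. Then $(l',r')$ is a projection pair that makes $\gamma$ bijective, with $l'(\gamma)=l(\gamma)$ and $r'(\gamma)=\gamma$. For this pair (\ref{eq:forall}) gives $\val{e}l(\gamma)=\val{e}\gamma$.
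\end{proof}

\subsection{Isomorphism Congruence}
\label{sec:cong}

\begin{lemma}[Witness Lemma]
\label{lem:witness}
For each $\gamma\in\val{\Gamma}$ there is a projection pair $(l,r)$ on the atoms, fixing the atoms that occur in $\gamma$, with the following property. Whenever $\Gamma\models u\of\tau$ and $\Gamma\models v\of\tau$, the formula $u=_\tau v$ is true at $\gamma$ if and only if some $(l,r)$-bijective $w\in\val{\tau}\gamma$ has $l(w)=\val{u}\gamma$ and $r(w)=\val{v}\gamma$.
\end{lemma}

\begin{proof}
There are $\kappa$ atoms and $\kappa$ iso-pairs, and only a small set of atoms occurs in $\gamma$. So there is a bijection $P$ from the atoms and iso-pairs together onto the atoms that fixes those occurring in $\gamma$. Put $l=L\circ P^{-1}$ and $r=R\circ P^{-1}$. This is a projection pair that fixes the atoms of $\gamma$.

Renaming points by $P$ is a bijection from extended values to basic values that preserves kinds, components, membership and application. It matches the $(L,R)$-bijective values with the $(l,r)$-bijective values, and on these $l\circ P=L$ and $r\circ P=R$. No evaluation clause looks inside a point or distinguishes an iso-pair from an atom. Hence, for any expression $e$ and any assignment $\delta$ of extended values,
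\begin{equation}
\label{eq:rename}
P\bigl(\val{e}_{\Bij(L,R)}\,\delta\bigr)=\val{e}_{\Bij(l,r)}\,P(\delta),
\end{equation}
where either side is defined if the other is, and $P$ acts on a class member by member. Take $e=\tau$ and $\delta=\gamma=P(\gamma)$. Since $\gamma$ is bijective, Lemma~\ref{lem:proj}(b) shows that the right side is defined and consists of the bijective members of $\val{\tau}\gamma$. So $P$ matches the witnesses of Definition~\ref{def:iso} with the witnesses in the statement.
\end{proof}

\begin{theorem}[Isomorphism Congruence]
Let $\Gamma$, $\sigma$, $\tau$, $e[x]$, $u$ and $v$ be in the language of Section~\ref{sec:theory}. If $\Gamma;x\of\sigma\models e[x]\of\tau$ with $x$ not free in $\tau$, and $\Gamma\models u=_\sigma v$, then $\Gamma\models e[u]=_\tau e[v]$.
\end{theorem}

\begin{proof}
By (\ref{eq:subst}), both $e[u]$ and $e[v]$ have type $\tau$ under $\Gamma$. Fix $\gamma\in\val{\Gamma}$ and take $(l,r)$ from Lemma~\ref{lem:witness}. There is a bijective $w\in\val{\sigma}\gamma$ with $l(w)=\val{u}\gamma$ and $r(w)=\val{v}\gamma$. Now $\gamma[x:=w]$ is an ordinary interpretation of $\Gamma;x\of\sigma$, so the typing hypothesis puts
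\[
w'=\val{e[x]}\gamma[x:=w]
\]
in $\val{\tau}\gamma$. By Lemma~\ref{lem:proj}(a), $w'$ is bijective. As $l$ and $r$ fix $\gamma$, that lemma and (\ref{eq:subst}) also give
\[
l(w')=\val{e[x]}\gamma[x:=l(w)]=\val{e[u]}\gamma,
\qquad
r(w')=\val{e[x]}\gamma[x:=r(w)]=\val{e[v]}\gamma.
\]
By Lemma~\ref{lem:witness}, $e[u]=_\tau e[v]$ is true at $\gamma$.
\end{proof}

\paragraph{Remark.}
In \cite{MathZero}, $\tau^*$ is an expression of an extended language whose rules have $\Bij$ for $\Set$ in their premises. We have shown that $\tau^*$ has a value, and we now check that it also satisfies those rules. The context $\Gamma$ remains well-formed because basic sets are $(L,R)$-bijective. The rest of a derivation of $\tau$ uses contexts $\Gamma;\Delta$, where $\Delta$ is a list of declarations. Star everything to the right of $\Gamma$. Given an interpretation $\delta$ of $\Gamma;\Delta^*$, choose $P$ as above for its restriction to $\Gamma$. Applying (\ref{eq:rename}) and Lemma~\ref{lem:proj}(b) to each entry of $\Delta$ in turn shows that $P(\delta)$ is a bijective interpretation of $\Gamma;\Delta$. Each original side condition therefore holds at $P(\delta)$. By Lemma~\ref{lem:proj} it also holds there under $\val{\cdot}^*$, and by (\ref{eq:rename}) its starred form holds at $\delta$.

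\section{Summary}

Once iso-pairs are renamed as atoms, an isomorphism at a type is a member of that type with two projections. A well-formed expression can be evaluated on this member like any other, and the result has the required type by hypothesis. Evaluation commutes with both projections, so the result is again an isomorphism.

\begin{thebibliography}{10}

\bibitem{GP}
M.~J. Gabbay and A.~M. Pitts.
A new approach to abstract syntax with variable binding.
\emph{Formal Aspects of Computing}, 13:341--363, 2002.

\bibitem{HS}
M.~Hofmann and T.~Streicher.
The groupoid interpretation of type theory.
In \emph{Twenty-Five Years of Constructive Type Theory}. Oxford University Press, 1998.

\bibitem{LT}
A.~Lindenbaum and A.~Tarski.
\"Uber die Beschr\"anktheit der Ausdrucksmittel deduktiver Theorien.
\emph{Ergebnisse eines mathematischen Kolloquiums}, 7:15--22, 1936.

\bibitem{Makkai}
M.~Makkai.
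First order logic with dependent sorts, with applications to category theory.
Preprint, McGill University, 1995.

\bibitem{Morphoid}
D.~McAllester.
Isomorphism within set-theoretic type theory.
arXiv:1407.7274.

\bibitem{Revisited}
D.~McAllester.
Isomorphism revisited.
arXiv:1912.02885, 2019.

\bibitem{MathZero}
D.~McAllester.
MathZero, the classification problem, and set-theoretic type theory.
arXiv:2005.05512, 2020.

\bibitem{Bourbaki}
D.~McAllester.
Dependent type theory as related to the Bourbaki notions of structure and isomorphism.
arXiv:2104.08958, 2021.

\bibitem{Reynolds}
J.~C. Reynolds.
Types, abstraction and parametric polymorphism.
In \emph{Information Processing 83}, pages 513--523. North-Holland, 1983.

\bibitem{TTS}
N.~Tabareau, \'E.~Tanter and M.~Sozeau.
The marriage of univalence and parametricity.
\emph{Journal of the ACM}, 68(1), 2021. arXiv:1909.05027.

\end{thebibliography}

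\end{document}
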